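# Optimal Server Acceleration of Federated Averaging Using Fractional Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Server momentum is a standard way to speed up federated averaging (FedAvg). If the averaged client update is the gradient of a surrogate loss, momentum replaces the condition number by its square root. For general smooth, strongly convex clients the update need not be a gradient, and it has been open how much acceleration remains. We answer this question. With $K$ local gradient steps of size $1/L$ and condition number $\kappa\ge 2K$, the best deterministic server optimizer reaches the limit point of FedAvg to high accuracy $\varepsilon$ in
$$\Theta\Big((\kappa/K)^{\frac{K+1}{K+3}}\log\tfrac1\varepsilon\Big)$$
rounds, with absolute constants. We also find the exact exponent for every smaller step size. The upper bound is global, needs no bound on heterogeneity, and is attained by momentum of fractional order. The lower bound uses two clients, and its limit point is also the minimizer of the average loss. For $K\ge2$, heavy-ball and Nesterov momentum with constant parameters gain at most a constant factor over plain FedAvg at step size $1/L$.

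## 1 Introduction

In federated learning, a server trains a model on data that stay with its clients. In FedAvg (McMahan et al. 2017), every client takes $K$ gradient steps from the current model and the server averages the results. Communication is expensive, so practical systems often feed the averaged update to a *server optimizer*, such as heavy-ball or Nesterov momentum (Hsu, Qi, and Brown 2019; Reddi et al. 2021; Douillard et al. 2023). These optimizers were designed for gradients. This paper asks how well a server optimizer can do on the update that FedAvg actually produces.

The existing explanation of server acceleration on heterogeneous data uses a *surrogate loss*. For quadratic clients, the averaged update is the gradient of a quadratic (Charles and Konečný 2021). Charles and Rush (2022) extended this to clients whose multi-step maps are conservative, and transferred accelerated rates to that setting. They also showed that conservatism fails for simple convex losses. Without it, the known guarantee is that one round is a contraction (Malinovskiy et al. 2020). At step size $1/L$, this leaves the number of rounds anywhere between $\sqrt{\kappa/K}$ and $\kappa/K$, up to a logarithm.

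We show that the answer lies in between. The exponent is $1/2$ for one local step, $3/5$ for two, $2/3$ for three, and $(K+1)/(K+3)$ in general. The Hessians along a local trajectory need not commute, so the update can rotate. However, $K$ convex steps can rotate it only by a limited angle, and this angle determines the exponent.

For the upper bound, we construct a function that satisfies the convexity inequality of a surrogate loss up to an explicit bilinear error. Power-law weights on past rounds give the total error a favorable sign. For the lower bound, we build two clients whose averaged update is a fractional difference operator of the same order.

**Contributions.**

- We give a server optimizer that accelerates FedAvg on all smooth, strongly convex clients without changing the client update (Theorem 1). A variant handles convex clients and cyclic projections (Corollary 2).
- We prove a matching lower bound for all deterministic server optimizers and all step sizes up to $1/L$. At step size $2/(L+\mu)$, plain FedAvg is already optimal (Theorem 3 and Corollary 4).
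- We show that classical momentum cannot attain the optimal rate (Proposition 5).

## 2 Related Work

**Acceleration of FedAvg.** The closest work is Charles and Rush (2022). Their Section 6.1 studies our model and our target, the limit point of FedAvg, under conservatism. Khaled et al. (2025) accelerate Local SGD with an outer optimizer when the clients have identically distributed data. Patel et al. (2026) analyze Local SGD under bounded second-order heterogeneity. SCAFFOLD (Karimireddy et al. 2020) and ProxSkip (Mishchenko et al. 2022) add control variates to the client update, which places them outside our model. To our knowledge, no earlier result improves the exponent of $\kappa/K$ for unmodified, arbitrarily heterogeneous clients, or rules out the exponent $1/2$.

**Fixed-point iterations.** For general contractions, plain iteration has the optimal order of complexity. For general nonexpansive maps, the optimal residual after $R$ evaluations is of order $1/R$ (Lieder 2021; Park and Ryu 2022). For *linear* maps, it is classical that the best rate depends on the shape of the spectrum (Eiermann, Niethammer, and Varga 1985; Nevanlinna 1993; see Azizian et al. 2020 for games). Swartworth et al. (2023) determined the union of the numerical ranges of products of $K$ projections. At step size $1/L$, our angle corresponds to the corner of their set. These linear results do not give global rates for nonlinear maps.

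**Multipliers and fractional calculus.** Our upper bound uses a multiplier of the type introduced by Zames and Falb (1968), with exponential weights as in Lessard, Recht, and Packard (2016). Our weights come from discrete fractional calculus (Lubich 1986). The hard instance uses the shifted Grünwald difference (Meerschaert and Tadjeran 2004) and the resisting oracle of Nemirovsky (1992). It generalizes the tridiagonal example of Nesterov (2004).

## 3 Fractional Momentum

### 3.1 The idea of fractional momentum

This subsection gives intuition only. Suppose that the update is linear with eigenvalue $\lambda$, and that the server follows
$$(d/dt)^{1+s}x=-\lambda x,\qquad 0\le s\le1 .$$
The case $s=0$ is gradient flow, and $s=1$ is undamped momentum. A mode $e^{zt}$ satisfies $z^{1+s}=-\lambda$, so it moves at speed $|\lambda|^{1/(1+s)}$. Larger $s$ is therefore faster on small eigenvalues. On the other hand, growing modes are absent only when
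$$|\arg\lambda|\le(1-s)\pi/2 .$$

A convex gradient has nonnegative real eigenvalues and allows $s=1$. The Jacobian of a FedAvg round is an average of products of $K$ symmetric matrices. At step size $1/L$, the eigenvalues of the update turn out to approach the angle $\pi/2-\pi/(K+1)$. This suggests $s=2/(K+1)$. The main difficulty is to justify the same order when the Jacobian changes from round to round.

### 3.2 Fractional momentum for FedAvg

**Notations.** There are $n$ clients with losses $f_i:\mathbb R^d\to\mathbb R$. Each loss is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$ and $\kappa=L/\mu$. One round with $K\ge2$ local steps of size $\gamma\le 2/(L+\mu)$ computes
$$T(x)=\frac1n\sum_{i=1}^n(I-\gamma\nabla f_i)^K(x),$$
where the power denotes composition. With $q=1-\gamma\mu$, the map $T$ is a $q^K$-contraction. Plain FedAvg iterates $T$ and converges to its fixed point $x^\circ$.

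A *server optimizer* knows $\mu,L,\gamma,K$. It chooses $x_0,\dots,x_{R-1}$ adaptively, receives $T(x_t)$ after each choice, and outputs $x_R$. Its memory and computation are unrestricted. We place the initial model at the origin, so the initial error is $\|x^\circ\|$.

Define
$$h=\frac{\gamma(L-\mu)}{q},\qquad \ell=\frac{2hK}{2+h(K-1)},\qquad \sigma=q^{-K}-1,\qquad \bar\kappa=\frac\ell\sigma .$$
We regard $\bar\kappa$ as the condition number of one round. If $\gamma\le1/L$, then $0<h\le1$. In that case, let $s\in(0,1)$ solve
$$h\tan\frac{\pi s}{2}=(2-h)\tan\frac{\pi(2-s)}{2K},\tag{1}$$
and put $\alpha=(1-s)\pi/2$. There is exactly one solution, since the left side increases from $0$ to $\infty$ while the right side is positive and decreasing.

For $\gamma=1/L$ and $K\le\kappa/2$, these definitions give
$$h=1,\qquad s=\frac2{K+1},\qquad \frac{\kappa}{2K}\le\bar\kappa\le\frac{2\kappa}{K}.$$
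Throughout, $C$ and the constants hidden in $O,\Omega,\Theta,\asymp$ are absolute.

**The server update.** Put $U(x)=x-q^{-K}T(x)$, which the server can evaluate in one round. Let $\tau\in(0,1)$ solve $\tau^{-1}+\tau^{-1-s}=4\bar\kappa+2$. *Fractional momentum* is the iteration
$$x_0=0,\qquad x_t=-\frac1{4\ell}\sum_{j=1}^t\left[1+\binom{j+s}{j}\right](1-\tau)^j\,U(x_{t-j}).\tag{2}$$
An update that is $j$ rounds old has weight of order $j^s(1-\tau)^j/\ell$.

**Theorem 1.** *Let $\gamma\le1/L$ and $\bar\kappa\ge1$. For all clients as above and all $R\ge0$, iteration (2) satisfies*
$$\|x_R-x^\circ\|\le(60\bar\kappa)^2\exp\left(-\frac{R}{12\,\bar\kappa^{1/(1+s)}}\right)\|x^\circ\|.\tag{3}$$

The proof is in Appendix A. It also allows a different loss at each local step, such as a fixed sequence of mini-batches.

**Surrogate loss with a bilinear error.** Consider one client. Let $v(x)$ be the list of its $K$ rescaled local gradients, and let $u(x)$ be their sum. Appendix A constructs a function $\Phi$ with
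$$\Phi(x')\ge\Phi(x)+\langle u(x),x'-x\rangle-\big\langle v(x),M\,(v(x')-v(x))\big\rangle .$$
Here $M$ is a triangular $K\times K$ matrix that depends only on $h$. Without the last term, $u$ would be the gradient of a convex function. The server never observes $v$, but the numerical range of $M$ lies in the sector $|\arg z|\le\alpha$. A fractional difference of order $s$ has phase at most $s\pi/2=\pi/2-\alpha$. The two angles add up to at most $\pi/2$, which controls the sign of the error.

### 3.3 Fractional momentum for convex clients

Without strong convexity, we measure progress by the size of the averaged update.

**Corollary 2.** *Let the clients be convex and $L$-smooth, let $\gamma=1/L$, and suppose that $T$ has a fixed point $x^*$. For each $R\ge2$, a server optimizer using $R$ rounds guarantees*
$$\|x_R-T(x_R)\|\le C\left(\frac{\log R}{R}\right)^{\frac{K+3}{K+1}}\|x^*\|.$$
*The same bound holds if $T$ is a composition of $K$ projections onto nonempty closed convex sets, or an average of such compositions, and has a fixed point.*

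For each fixed $K$, this improves polynomially on the rate $1/R$ for nonexpansive maps. The sets need not intersect. In that case the fixed points of a composition are limit cycles, which have no general variational characterization when $K\ge3$ (Baillon, Combettes, and Cominetti 2012). The proof is in Appendix C.

## 4 Limits of Server Optimizers

The next theorem shows that no other deterministic use of the averaged updates is faster.

**Theorem 3.** *Fix $\mu,L,K\ge2$, $R\ge1$, and a step size $\gamma$ as in (a) or (b). In a sufficiently large dimension, every deterministic server optimizer has an instance with two $C^\infty$ clients on which $x^\circ\ne0$ minimizes $f_1+f_2$ and the following holds.*

*(a) If $\gamma\le1/L$ and $\bar\kappa\ge1$, then*
$$\|x_R-x^\circ\|\ge\frac12\exp\left(-\frac{CR}{\bar\kappa^{1/(1+s)}}\right)\|x^\circ\|.$$

*(b) If $\gamma=2/(L+\mu)$, then*
$$\|x_R-x^\circ\|\ge\frac12\left(\frac{L-\mu}{L+\mu}\right)^{KR}\|x^\circ\|.$$

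The proof is in Appendix B. FedAvg has no bias on these instances, so the theorem also applies when the goal is to minimize the average loss.

Part (b) concerns the step size at which Charles and Rush (2022, Theorem 14) state acceleration under conservatism. Plain FedAvg attains the bound in (b) up to the factor $1/2$. At this step size, no acceleration survives once conservatism is dropped.

Solving (3) and part (a) for $R$ gives the round complexity.

**Corollary 4.** *Let $\gamma\le1/L$, $\bar\kappa\ge1$ and $0<\varepsilon\le1/(4\bar\kappa)$. The least number of rounds with which a deterministic server optimizer can guarantee $\|x_R-x^\circ\|\le\varepsilon\|x^\circ\|$ in every dimension is*
$$\Theta\big(\bar\kappa^{1/(1+s)}\log(1/\varepsilon)\big).$$
*For $\gamma=1/L$ and $2\le K\le\kappa/2$, this equals $\Theta\big((\kappa/K)^{(K+1)/(K+3)}\log(1/\varepsilon)\big)$.*

**Local steps and communication.** Take $\gamma=1/L$ and omit the factor $\log(1/\varepsilon)$. With one local step, Nesterov's method needs $\sqrt\kappa$ rounds. A second local step raises the optimal cost to $\kappa^{3/5}$. At $K\asymp\log\kappa$ the cost is $\kappa/\log\kappa$, and from there on plain FedAvg is optimal up to a constant. The cost returns to $\sqrt\kappa$ only when $K$ reaches the order $\sqrt\kappa$.

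**Small step sizes.** Equation (10) below gives $1-s\asymp\min\{1,hK\}$. The optimal cost therefore exceeds $\sqrt{\bar\kappa}$ by a factor $\bar\kappa^{\Theta(\min\{1,hK\})}$. As $\bar\kappa\to\infty$, full acceleration is possible exactly when $hK=O(1/\log\bar\kappa)$. Here $h\asymp\gamma L$ whenever $\kappa\ge2$.

**Limits of classical momentum.** Consider the update
$$x_{t+1}=x_t+\beta(x_t-x_{t-1})-\eta\,(I-T)\big(x_t+\beta'(x_t-x_{t-1})\big).\tag{4}$$
It is heavy-ball momentum for $\beta'=0$ and Nesterov momentum for $\beta'=\beta$.

**Proposition 5.** *Let $\gamma=1/L$ and $2\le K\le\kappa/2$. For all $\eta>0$, $\beta\in[0,1)$ and $\beta'\in[0,1]$, there are two clients for which $T$ is affine near $x^\circ$ and the linearization of (4) at $x^\circ$ has spectral radius at least $1-CK/\kappa$.*

The proof is in Appendix D.

## 5 Limitation and Conclusion

Our model has exact gradients and full participation, and the server sees only the averaged update. Fractional momentum converges to the same point as FedAvg, so it does not remove the bias of that point. As written, it stores all past updates.

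The lower bound covers deterministic optimizers in high dimension. Its clients have large gradients at $x^\circ$ compared with $L\|x^\circ\|$, so further assumptions on heterogeneity may allow faster rates. For $1/(4\bar\kappa)<\varepsilon\le1/4$, and for convex clients, our bounds match only up to logarithmic factors.

Within this model, the exponent of server acceleration is $1/(1+s)$, with $s$ given by (1). Acceleration does not require the update to be a gradient. Its extent is set by the largest angle through which $K$ convex gradient steps can rotate the update.

## Appendix A. An analysis of fractional momentum on FedAvg

**Removing strong convexity.** Call $U$ a *$(K,h)$-field* if it is an average of maps
$$I-(I-\nabla g_K)\circ\cdots\circ(I-\nabla g_1),$$
where every $g_k$ is convex and $h$-smooth. For $h\le1$, the map $I-U$ is nonexpansive. Hence $U+\sigma I$ has exactly one zero for each $\sigma>0$.

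For a client loss $f$, put
$$g=\frac\gamma q\Big(f-\frac\mu2\|\cdot\|^2\Big),\qquad g_k(z)=q^{-2(k-1)}g(q^{k-1}z).$$
These functions are convex and $h$-smooth, and $I-\gamma\nabla f=q(I-\nabla g)$. If we write the $k$-th local iterate as $q^kz_k$, then $z_k=z_{k-1}-\nabla g_k(z_{k-1})$. So $U=I-q^{-K}T$ is a $(K,h)$-field, and $U(x^\circ)+\sigma x^\circ=0$. Theorem 1 is thus a special case of the following statement.

**Proposition 6.** *Let $U$ be a $(K,h)$-field with $K\ge2$ and $0<h\le1$. Let $0<\sigma\le\ell$ and $\bar\kappa=\ell/\sigma$, and let $x^\circ$ be the zero of $U+\sigma I$. Then iteration (2) satisfies (3).*

**The sector.** Let $M$ be the $K\times K$ matrix with $1/h$ on the diagonal, $1$ below it, and $0$ above it.

**Lemma 7.** *Every nonzero $v\in\mathbb C^K$ satisfies*
$$\operatorname{Re}v^*Mv\ge\frac1\ell\Big|\sum_kv_k\Big|^2,\qquad |\arg v^*Mv|\le\alpha .$$

*Proof.* We have
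$$\operatorname{Re}v^*Mv=\Big(\frac1h-\frac12\Big)\|v\|^2+\frac12\Big|\sum_kv_k\Big|^2>0 .$$
The first claim follows from $\|v\|^2\ge|\sum_kv_k|^2/K$.

Let $\phi\in[0,\pi/2)$ be the maximum of $|\arg v^*Mv|$ on the unit sphere. Since $M$ is real, the argument $-\phi$ is attained. The Hermitian form $\operatorname{Im}(e^{i\phi}v^*Mv)$ is then nonnegative and vanishes at a nonzero vector. Its matrix is singular, so $\det(M-\zeta M^\top)=0$ for $\zeta=e^{-2i\phi}$.

The matrix $M-\zeta M^\top$ has diagonal entries $b=(1-\zeta)/h$, lower entries $1$, and upper entries $-\zeta$. Add $t$ to every entry. The determinant is affine in $t$, and the matrix is triangular at $t=\zeta$ and at $t=-1$. Interpolating to $t=0$ gives
$$0=\det(M-\zeta M^\top)=\frac{(b+\zeta)^K+\zeta(b-1)^K}{1+\zeta}.$$
Moreover,
$$\frac{b-1}{b+\zeta}=\frac{-h\cos\phi+i(2-h)\sin\phi}{h\cos\phi+i(2-h)\sin\phi}=e^{i\vartheta(\phi)},\qquad \vartheta(\phi)=\pi-2\arctan\Big(\frac{2-h}h\tan\phi\Big).$$
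Therefore $K\vartheta(\phi)+\pi-2\phi$ is a multiple of $2\pi$. This expression is positive and strictly decreasing on $[0,\pi/2)$. By (1), $\vartheta(\alpha)=(2-s)\pi/K$, so the expression equals $2\pi$ at $\alpha$. Hence $\phi\le\alpha$. ∎

The sector is a convex cone. Summing over coordinates therefore extends the lemma to $v\in(\mathbb C^d)^K$, with $M$ acting on the index $k$.

**The surrogate inequality.** We now prove Proposition 6. Fix one client, and let $z_0^\circ=x^\circ,z_1^\circ,\dots,z_K^\circ$ be its trajectory from $x^\circ$. Center its losses along this trajectory:
$$\tilde g_k(z)=g_k(z_{k-1}^\circ+z)-g_k(z_{k-1}^\circ)-\langle\nabla g_k(z_{k-1}^\circ),z\rangle .$$
For $\xi\in\mathbb R^d$, set $z_0=\xi$, $v_k=\nabla\tilde g_k(z_{k-1})$ and $z_k=z_{k-1}-v_k$. The average of $\sum_kv_k$ over clients is $U(x^\circ+\xi)-U(x^\circ)$. Define
$$y_k=z_{k-1}-\frac{v_k}h=\xi-(Mv)_k,\qquad \Phi(\xi)=\sum_{k=1}^K\Big(\tilde g_k(z_{k-1})-\frac{\|v_k\|^2}{2h}\Big).$$

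Every convex, $h$-smooth function satisfies (Nesterov 2004, Theorem 2.1.5)
$$g(z')\ge g(z)+\langle\nabla g(z),z'-z\rangle+\frac1{2h}\|\nabla g(z')-\nabla g(z)\|^2 .$$
Apply this to each $\tilde g_k$ along the trajectories from $\xi$ and $\xi'$. Expanding the squares and summing over $k$ gives
$$\langle v(\xi),\,y(\xi)-y(\xi')\rangle\ge\Phi(\xi)-\Phi(\xi').\tag{5}$$
The functions $v,y,\Phi$ all vanish at $0$. Taking $\xi=0$ in (5) shows that $\Phi\ge0$.

**Weighted sequences.** Put $a=1-\tau$. For sequences indexed by $0\le t\le R$, define
$$[z,z']=\sum_{t=0}^Ra^{-t}\langle z_t,z'_t\rangle,\qquad \|z\|_a^2=[z,z].$$
A real power series $F(w)=\sum_jF_jw^j$ that converges in the open unit disc acts on sequences by
$$(Fz)_t=\sum_{j=0}^tF_ja^jz_{t-j}.$$
Multiplying series corresponds to composing these operators. Let $\hat z(\omega)=\sum_{t=0}^Ra^{-t/2}z_te^{it\omega}$. Parseval's identity gives
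$$[z',Fz]=\int\operatorname{Re}\big(F\,\hat z'^{\,*}\hat z\big),\qquad \|Fz\|_a^2\le\int|F|^2\|\hat z\|^2 .\tag{6}$$
Here $F$ is evaluated at $w=\sqrt a\,e^{i\omega}$, and the measure is $d\omega/2\pi$ on $[-\pi,\pi]$.

**The multiplier.** Define
$$D(w)=\frac1{1+(1-w)^{-s}} .$$
The series $E(w)=1-(1-w)^s$ has no constant term, and its coefficients are nonnegative with sum $1$. Hence
$$D=1-\frac1{2-E}=\frac12-\sum_{j\ge1}2^{-j-1}E^j=\frac12-\sum_{j\ge1}d_jw^j,\qquad d_j\ge0,\quad\sum_jd_j=\frac12 .$$
In particular, $|D|\le1$ in the unit disc.

Let $\xi_t=x_t-x^\circ$ for $t\ge0$, and let $\xi_t=0$ for $t<0$. From now on, $v_t,y_t,\Phi_t$ denote $v(\xi_t),y(\xi_t),\Phi(\xi_t)$. Then
$$(Dy)_t=\sum_{j\ge1}d_ja^j(y_t-y_{t-j})+\Big(\frac12-\sum_{j\ge1}d_ja^j\Big)(y_t-0).$$
All the weights are nonnegative, so (5) gives $\langle v_t,(Dy)_t\rangle\ge(D\Phi)_t$. Since $\Phi\ge0$,
$$[v,Dy]\ge\frac12\sum_{t=0}^Ra^{-t}\Phi_t-\sum_{j\ge1}d_j\sum_{t=0}^{R-j}a^{-t}\Phi_t\ge0 .$$
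Let $S_t$ be the sum of the $K$ components of $v_t$. By the formula $y_k=\xi-(Mv)_k$, the last inequality says that $[S,D\xi]\ge[v,DMv]$.

For $|w|<1$, we have $|\arg(1-w)^{-s}|\le s\pi/2=\pi/2-\alpha$ and
$$D=|D|^2\Big(1+\overline{(1-w)^{-s}}\Big).$$
The two parts of Lemma 7 now give
$$\operatorname{Re}\big(D\,\hat v^*M\hat v\big)\ge|D|^2\operatorname{Re}\hat v^*M\hat v\ge\frac1\ell|D|^2\|\hat S\|^2 .$$
By (6), $[S,D\xi]\ge\|DS\|_a^2/\ell$. Put $u_t=U(x_t)-U(x^\circ)$, which is the average of $S_t$ over clients. Convexity of the squared norm yields
$$[u,D\xi]\ge\frac1\ell\|Du\|_a^2 .\tag{7}$$

**The server recursion.** Let
$$P(w)=\frac1{4\ell}\Big[(1-w)^{-1}+(1-w)^{-1-s}-2\Big]=\sum_{j\ge1}P_jw^j .$$
Iteration (2) reads $x_t=-\sum_{j=1}^tP_ja^jU(x_{t-j})$, and the choice of $\tau$ gives $\sigma P(a)=1$. Since $U(x^\circ)=-\sigma x^\circ$,
$$\xi=-Pu+e,\qquad e_t=-\sigma x^\circ\sum_{j>t}P_ja^j .\tag{8}$$

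We have $DP=\frac1{4\ell}\big[(1-w)^{-1}-2D\big]$, and $\operatorname{Re}(1-w)^{-1}\ge\frac12$ in the unit disc. Substituting (8) into (7) and using (6), we obtain
$$[u,De]\ge\frac1\ell\|Du\|_a^2+\frac1{4\ell}\Big(\frac12\|u\|_a^2-2\|u\|_a\|Du\|_a\Big)\ge\frac{\|u\|_a^2}{16\ell}.$$
As $|D|\le1$, it follows that $\|u\|_a\le16\ell\|e\|_a$.

The coefficients of $P$ are nonnegative, and $1-\sqrt a\ge\tau/2$. So on the circle $|w|=\sqrt a$,
$$|P(w)|\le P(\sqrt a)\le\frac{4(4\bar\kappa+2)}{4\ell}\le\frac6\sigma .$$
Together with (8), this gives $\|\xi\|_a\le(96\bar\kappa+1)\|e\|_a$. Next,
$$\|e\|_a\le\sum_{t\ge0}a^{-t/2}\|e_t\|\le\frac{\sigma P(\sqrt a)}{1-\sqrt a}\|x^\circ\|\le\frac{12}\tau\|x^\circ\|\le36\bar\kappa\|x^\circ\|,$$
where the last step uses $2/\tau\le4\bar\kappa+2$. Thus $\|\xi\|_a\le(60\bar\kappa)^2\|x^\circ\|$.

Finally, $\|\xi_R\|\le e^{-\tau R/2}\|\xi\|_a$, and $\tau^{-1-s}\le6\bar\kappa$ implies $\tau\ge\bar\kappa^{-1/(1+s)}/6$. This proves Proposition 6 and Theorem 1. ∎

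## Appendix B. A lower bound for server optimizers

**Rotation by local steps.** Call $\lambda\in\mathbb C$ *attainable* if there are Hermitian $2\times2$ matrices $0\preceq A_k\preceq hI$ such that the $(1,1)$ entry of $(I-A_K)\cdots(I-A_1)$ equals $1-\lambda$. Clearly $0$ is attainable.

**Lemma 8.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $K\ge2$, $0<h\le1$ and $0<\upsilon\le1$. If $0<|\lambda|\le c_0\ell\upsilon$ and $|\arg\lambda|\le(1-\upsilon)\alpha$, then $\lambda$ is attainable.*

*Proof.* By complex conjugation, we may assume that $\operatorname{Im}\lambda\ge0$.

*Step 1: a family of products.* Put $\theta=(2-s)\pi/K$, $r=e^{i\theta}$ and $G=\operatorname{diag}(1,r)$. For $p\in[0,1/4]$, let
$$y=(\sqrt{1-p},\sqrt p)^\top,\qquad m_j=y^*G^jy=1-p(1-r^j),\qquad \nu=|m_1|^{-2}-1\ge0 .$$
For $\chi\in(0,1)$, put $v=y-(\chi/m_1)Gy$ and $A=vv^*/(1-\chi)$. Then $v^*y=1-\chi$, so $(I-A)y=(\chi/m_1)Gy$. Also $\|v\|^2=(1-\chi)^2+\chi^2\nu$. Hence $0\preceq A\preceq hI$ provided that
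$$(1-\chi)^2+\chi^2\nu\le h(1-\chi).\tag{9}$$
With $A_k=G^{k-1}AG^{1-k}$, induction gives
$$y^*(I-A_K)\cdots(I-A_1)y=\frac{\chi^Km_K}{m_1^K}=\chi^Ke^{-\Psi(p)},\qquad \Psi(p)=K\log m_1-\log m_K .$$
A unitary change of basis makes $y$ the first basis vector. It remains to choose $p$ and $\chi$ so that (9) holds and this value is $1-\lambda$.

*Step 2: expansion in $p$.* Since $h\le1$, equation (1) gives $\pi s\ge\theta$. Thus $\pi/K\le\theta\le2\pi/(K+1)$, and $\sin\theta\asymp|1-r|\asymp1/K$. Define
$$X_0=K|1-r|^2\Big(\frac1h-\frac12\Big)+\frac12|1-r^K|^2,\qquad Y_0=K\sin\theta+\sin\pi s .$$
By (1) and $r^K=e^{-i\pi s}$, each term of $X_0$ is $\tan(\pi s/2)$ times the corresponding term of $Y_0$. So $X_0=Y_0\cot\alpha$. Moreover, $Y_0\asymp1$ and $X_0+Y_0\asymp1+1/(hK)\asymp1/\ell$. Therefore
$$\alpha\asymp\sin\alpha\asymp\ell\asymp\min\{1,hK\}.\tag{10}$$

Taylor expansion and the identity $|m_1|^2=1-p(1-p)|1-r|^2$ give
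$$\Psi(p)=p\Big(X_0-\frac{K|1-r|^2}h+iY_0\Big)+O(p^2),\qquad \frac{K\nu}h=\frac{pK|1-r|^2}h+O\Big(\frac{p^2}{hK}\Big).$$
Since $\cot\alpha$ and $1/(hK)$ are $O(1/\ell)$, we get
$$\operatorname{Im}\Psi=pY_0+O(p^2),\qquad \operatorname{Re}\Psi+\frac{K\nu}h=\cot\alpha\,\operatorname{Im}\Psi+O\Big(\frac{p^2}\ell\Big).\tag{11}$$

*Step 3: choice of parameters.* Write $Z=-\log(1-\lambda)=X+iY$. Then $Y\ge0$ and $Z=\lambda(1+O(|\lambda|))$. By (10), $|\lambda|=O(c_0\alpha\upsilon)$. For small $c_0$, it follows that $|Z|\le2c_0\ell\upsilon$ and $0\le\arg Z\le(1-\upsilon/2)\alpha$. Concavity of the sine gives
$$X-Y\cot\alpha=|Z|\,\frac{\sin(\alpha-\arg Z)}{\sin\alpha}\ge\frac{\upsilon|Z|}2 .$$

By (11) and the intermediate value theorem, some $p=O(|Z|)$ satisfies $\operatorname{Im}\Psi(p)=Y$. Put $t=(X-\operatorname{Re}\Psi(p))/K$. Then $K|t|=O(|Z|)$, and (11) gives
$$Kt-\frac{K\nu}h-\frac{2Kt^2}h\ge\frac{\upsilon|Z|}2-O\Big(\frac{|Z|^2}\ell\Big)>0$$
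when $c_0$ is small enough. Hence $ht>\nu+2t^2$, and in particular $t>0$.

Take $\chi=e^{-t}$. Since $t-t^2/2\le1-\chi\le t$,
$$(1-\chi)^2+\chi^2\nu\le t^2+\nu\le ht-t^2\le h(1-\chi).$$
So (9) holds, and $\chi^Ke^{-\Psi(p)}=e^{-Z}=1-\lambda$. ∎

**One loss with $K$ prescribed Hessians.** A client uses the same loss at every local step. The next lemma shows that it can still meet any given sequence of Hessians.

**Lemma 9.** *Let $\gamma\le2/(L+\mu)$. Let $H_{\pm,1},\dots,H_{\pm,K}$ be symmetric matrices with spectra in $(\mu,L)$, and let $x^\circ\in\mathbb R^d$ and $B>0$. There are two $C^\infty$ clients $f_\pm$, both $L$-smooth and $\mu$-strongly convex, such that $x^\circ$ minimizes $f_++f_-$ and*
$$T(x)=x^\circ+\frac12\sum_\pm(I-\gamma H_{\pm,K})\cdots(I-\gamma H_{\pm,1})(x-x^\circ)\qquad\text{for }\|x-x^\circ\|\le B .$$

*Proof.* By translation, assume that $x^\circ=0$. Fix $m\in(\mu,L)$ with $\gamma m<1$. Let $\psi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and equal to $0$ on $[2,\infty)$. Put
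$$\psi(z)=\psi_0\Big(\frac{\log(1+\|z\|^2)}\Gamma\Big),\qquad b_{\pm,k}(z)=\frac12\psi(z)\,z^\top(H_{\pm,k}-mI)z .$$
Both $\|z\|\|\nabla\psi(z)\|$ and $\|z\|^2\|\nabla^2\psi(z)\|$ are $O(1/\Gamma)$. So, uniformly in $z$,
$$mI+\nabla^2b_{\pm,k}=(1-\psi)mI+\psi H_{\pm,k}+O(L/\Gamma).$$
Choose $\Gamma$ so large that these matrices have spectra in $[\mu,L]$, and that $\psi=1$ on a neighborhood of the ball of radius $B$.

For a vector $o$, put $o_k=(1-(1-\gamma m)^k)\,o$ and
$$f_\pm(x)=\frac m2\|x\mp o\|^2+\sum_{k=1}^Kb_{\pm,k}(x\mp o_{k-1}).$$
For large $\|o\|$, the terms of the sum have disjoint supports. Then $\mu I\preceq\nabla^2f_\pm\preceq LI$.

If $\|z\|\le B$, a gradient step on $f_\pm$ maps $\pm o_{k-1}+z$ to $\pm o_k+(I-\gamma H_{\pm,k})z$. Since $\|I-\gamma H_{\pm,k}\|\le1$, this applies to all $K$ steps in turn. The offsets $\pm o_K$ cancel in the average. Finally, $\nabla f_\pm(0)=\mp mo$, so $0$ minimizes $f_++f_-$. ∎

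**The hard spectrum.** We now prove Theorem 3. In case (a), put $c=c_1\ell$ with $c_1=c_0/(2\pi)$. In case (b), where $h=2$, put $s=0$ and $c=1$. Define
$$\varphi(w)=-c\,\frac{(1-w)^{1+s}}w .$$
We claim that $\varphi(w)$ is attainable whenever $|w|=1$.

In case (a), $\varphi(1)=0$. For $w=e^{i\omega}$ with $0<|\omega|\le\pi$,
$$|\varphi(w)|=c\big(2\sin\tfrac{|\omega|}2\big)^{1+s}\le c_0\ell\,\frac{|\omega|}\pi,\qquad |\arg\varphi(w)|=\Big(1-\frac{|\omega|}\pi\Big)\alpha .$$
So Lemma 8 applies with $\upsilon=|\omega|/\pi$.

In case (b), $1-\varphi(w)=\bar w$. Take
$$I-A_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad I-A_2=\begin{pmatrix}0&\bar w\\w&0\end{pmatrix},\qquad A_k=0\ \text{ for }k\ge3 .$$

Let $\rho\in(0,1)$ solve $\varphi(\rho)=-\sigma$. In case (b), $\rho=q^K=\big(\frac{L-\mu}{L+\mu}\big)^K$. In case (a), $(1-\rho)^{1+s}=\rho/(c_1\bar\kappa)$. Since $\bar\kappa\ge1$, this forces $\rho\ge c_1/4$, and hence
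$$\log\frac1\rho\le\frac{1-\rho}\rho\le4c_1^{-2}\,\bar\kappa^{-1/(1+s)}.$$
In both cases it suffices to prove that $\|x_R-x^\circ\|\ge\frac12\rho^R\|x^\circ\|$.

**Distance from the Krylov space.** In $L^2$ of the unit circle, consider
$$F(w)=\frac w{w-\rho}=\sum_{j\ge0}\rho^jw^{-j}.$$
The function
$$(\sigma+\varphi)F=\frac{\sigma w-c(1-w)^{1+s}}{w-\rho}$$
is analytic in the unit disc, continuous on its closure, and nonzero at $0$. Therefore, for $j\ge1$, the lowest power of $w$ in $(\sigma+\varphi)^jF$ is exactly $w^{1-j}$. The functions with $1\le j\le R$ are linearly independent, and none contains a power $w^{-k}$ with $k\ge R$. So $F$ has distance at least $\rho^R\|F\|$ from their span.

To pass to finite dimension, let $w_1,\dots,w_N$ be the $N$-th roots of unity. On $(\mathbb C^2)^N$, let $A_{+,k}$ be block diagonal, with the blocks in position $j$ attaining $\varphi(w_j)$. Obtain $A_{-,k}$ by conjugating every block with $\operatorname{diag}(1,-1)$. Put
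$$J=\frac{q^K}2\sum_\pm(I-A_{\pm,K})\cdots(I-A_{\pm,1}).\tag{12}$$
The off-diagonal entries cancel. On the first coordinate of block $j$, the matrix $I-J$ acts as $q^K(\sigma+\varphi(w_j))$.

Identify $(\mathbb C^2)^N$ with $\mathbb R^{4N}$, so that Hermitian matrices become real symmetric matrices. Let $z^\circ$ have blocks $(F(w_j),0)$, and let
$$\mathcal K_t=\operatorname{span}_{\mathbb R}\{(I-J)^jz^\circ:1\le j\le t\}.$$
After division by $N$, the inner products among $z^\circ$ and the generators of $\mathcal K_R$ are Riemann sums of the corresponding real $L^2$ inner products. So for large $N$, the generators are independent and
$$\operatorname{dist}(z^\circ,\mathcal K_R)>\tfrac12\rho^R\|z^\circ\|.\tag{13}$$

Both properties survive small perturbations of $J$. We move each $A_{\pm,k}$ slightly toward $hI/2$ and redefine $J$ and $\mathcal K_t$ accordingly. The matrices $H'_{\pm,k}=\mu I+(q/\gamma)A_{\pm,k}$ now have spectra in $(\mu,L)$, and $I-\gamma H'_{\pm,k}=q(I-A_{\pm,k})$.

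**Arbitrary deterministic optimizers.** Let $d\ge4N+R+1$, and fix $m\in(\mu,L)$. For a linear isometry $Q:\mathbb R^{4N}\to\mathbb R^d$, set
$$x^\circ=Qz^\circ,\qquad H_{\pm,k}=QH'_{\pm,k}Q^\top+m(I-QQ^\top).$$
With $b=(1-\gamma m)^K$, the affine map in Lemma 9 is
$$T_Q(x)=bx+Q\big[(J-bI)Q^\top x+(I-J)z^\circ\big].$$

Choose an orthonormal basis $e_1,\dots,e_{4N}$ such that $e_1,\dots,e_t$ span $\mathcal K_t$ for each $t\le R$. We construct $Q$ while running the optimizer against $T_Q$. When it queries $x_t$, choose the unit vector $Qe_{t+1}$ orthogonal to $x_0,\dots,x_t$ and to all earlier columns. After it outputs $x_R$, choose the remaining columns in the same way. The bound on $d$ leaves room for these choices.

This construction ensures that $Q^\top x_t\in\mathcal K_t$. The bracket in $T_Q(x_t)$ then lies in $\mathcal K_{t+1}$, so each answer depends only on columns that are already chosen. By (13),
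$$\|x_R-x^\circ\|\ge\|Q^\top x_R-z^\circ\|\ge\tfrac12\rho^R\|x^\circ\|.$$

Finally, apply Lemma 9 with $B>\max_t\|x_t-x^\circ\|$. The resulting clients give the same answers as $T_Q$ at every query, so the optimizer has the same output. This proves Theorem 3. ∎

## Appendix C. Convex clients and projections

**Proof of Corollary 2.** The map $U=I-T$ is a $(K,1)$-field. This also holds for projections, since projecting onto a closed convex set is a unit gradient step on half the squared distance to that set. Thus $1+s=(K+3)/(K+1)$ and $1\le\ell\le2$. The map $U$ is monotone and $2$-Lipschitz.

If $R<72\log R$, output $0$ and use $\|U(0)\|\le2\|x^*\|$. Otherwise, run (2) on this $U$ with
$$\bar\kappa=\Big(\frac R{72\log R}\Big)^{1+s},\qquad \sigma=\frac\ell{\bar\kappa}.$$
Let $x^\sigma$ be the zero of $U+\sigma I$. Monotonicity gives $\langle x^\sigma,x^\sigma-x^*\rangle\le0$, so $\|x^\sigma\|\le\|x^*\|$. By Proposition 6 and $\bar\kappa\le R^2$,
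$$\|U(x_R)\|\le\sigma\|x^\sigma\|+2\|x_R-x^\sigma\|\le\Big(\frac2{\bar\kappa}+\frac{7200}{R^2}\Big)\|x^*\| .$$
This is the claimed bound. ∎

**Tightness for convex clients.** Take $\gamma=1/L$ and choose $\mu$ so that $\bar\kappa=R^{1+s}$. Theorem 3(a) gives $\|x_R-x^\circ\|=\Omega(\|x^\circ\|)$. Since $T$ is a $q^K$-contraction and $1-q^K=\sigma/(1+\sigma)\ge R^{-1-s}/3$,
$$\|x_R-T(x_R)\|\ge(1-q^K)\|x_R-x^\circ\|=\Omega\big(R^{-\frac{K+3}{K+1}}\big)\|x^\circ\|.$$
So for convex clients, Corollary 2 is optimal among deterministic optimizers up to its logarithmic factor.

## Appendix D. An analysis of classical momentum

We prove Proposition 5. Put $\delta=1-q^K\le K/\kappa\le1/2$. We may assume that $\delta$ is below a small absolute constant, since otherwise the claim holds trivially for large $C$.

Call $\Lambda$ *available* if $\Lambda=\delta+q^K\lambda$ for an attainable $\lambda$. Construction (12) with one block, followed by a small perturbation and Lemma 9, gives two clients for which the Jacobian of $I-T$ at $x^\circ$ has an eigenvalue arbitrarily close to $\Lambda$. For the eigenvalue $\Lambda$, the characteristic polynomial of (4) is
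$$\pi_\Lambda(z)=(z-1)(z-\beta)+\eta\Lambda\big(1+(1+\beta')(z-1)\big).$$
Roots depend continuously on $\Lambda$. It therefore suffices to find an available $\Lambda$ with a root of modulus greater than $1-C\delta$. We may assume that every available $\Lambda$ has both roots in the open unit disc.

**Stability forces a small server step.** The value $\Lambda=1$ is available, by taking $A_1=I$. Hence $\eta=\pi_1(1)\le4$.

Apply Lemma 8 with $\upsilon=1/2$, using $\alpha\ge\pi/6$, $\ell\ge1$ and $q^K\ge1/2$. It shows that $\Lambda$ is available whenever
$$|\arg\Lambda|\le0.1,\qquad 2\delta\le|\Lambda|\le c_0/4 .\tag{14}$$
Indeed, such a $\Lambda$ satisfies $|\Lambda-\delta|\le|\Lambda|$ and $|\arg(\Lambda-\delta)|<\pi/12$.

Put $b=1-\beta$. We claim that $\eta\le C'b^2$ for an absolute constant $C'$. If $b\ge1/800$, this follows from $\eta\le4$. Otherwise, for $t\in[20b,1/40]$, let
$$\Lambda_t=\frac{t(t+ib)}{\eta\,(1-i(1+\beta')t)} .$$
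The polynomial $\pi_{\Lambda_t}$ has the root $1-it$, which lies outside the unit disc. So $\Lambda_t$ is not available. Also,
$$0\le\arg\Lambda_t\le\frac bt+2t\le0.1,\qquad \frac{t^2}{2\eta}\le|\Lambda_t|\le\frac{2t^2}\eta .$$
By (14), $|\Lambda_t|$ avoids the interval $[2\delta,c_0/4]$. At $t=1/40$, it is at least $1/12800\ge2\delta$. By continuity, it exceeds $c_0/4$ for every $t$ in the range. Taking $t=20b$ proves the claim.

**A small server step gives a slow mode.** The value $\Lambda=\delta$ is available. Put $t=2\eta\delta/b$. For small $\delta$, we have $t\le2C'b\delta\le b/2$. Then
$$\pi_\delta(1)=\eta\delta>0,\qquad \pi_\delta(1-t)<-\frac{tb}2+\eta\delta=0 .$$
So $\pi_\delta$ has a real root greater than $1-t\ge1-2C'\delta$. ∎
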